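# Efficient estimation of fixed effects panel data partially linear models with mean-dependent error variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed effects partially linear models with a fixed number $T\ge2$ of periods, in which the error is an independent innovation multiplied by a smooth function of the mean. We assume an identified design, bounded covariates, bounded effects whose conditional support contains an interval, distinct period means, and a regular centered innovation density with all moments. For a dense $G_\delta$ set of scale functions and densities, knowing both exactly gives no more information about the slope than pairwise differences of residuals weighted by functions of the covariates and the remaining periods. At every point of the model, this leave-two-out information determines the exact local asymptotic minimax risk over neighborhoods in which both functions vary. A closed-form estimator attains that risk without estimating either function. With two periods, the bound is that of weighting by covariates alone. With three or more periods and a strictly increasing scale function, it is strictly better. If the innovation instead has a known nonzero mean, the information is generically zero for every $T$.

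*AMS classifications:* primary 62G20; secondary 62H12.

*Keywords:* Efficiency bound; Fixed effects; Heteroscedastic errors; Incidental parameter; Partially linear.

## 1. Introduction

Panel data allow the unobserved level of a subject to be removed by comparing the subject with itself. A standard model for such comparisons, used in econometrics [2] and microarray normalization [11], is

$$
Y_{it}=m_{it}+\varepsilon_{it},\qquad m_{it}=X_{it}^\top\beta+g(U_{it})+\mu_i,\qquad i=1,\dots,n,\quad t=1,\dots,T. \tag{1.1}
$$

Here $\beta\in\mathbb R^p$ is the parameter of interest, $g$ is an unknown function, and the effect $\mu_i$ may depend on the covariates. When $T$ is fixed, the $\mu_i$ are incidental parameters [16].

If the errors have unequal variances, one would like to give more weight to the precise observations. Stock and Watson [18] obtained valid standard errors for the unweighted linear estimator. Fan et al. [10] estimated a variance that is a function of an observed covariate. Hu et al. [13] used an estimator of such a function to weight the fit of (1.1). The best use of conditional moment restrictions given the covariates is described by Chamberlain [8].

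Often, however, the noise grows with the signal. We therefore consider

$$
\varepsilon_{it}=\sigma(m_{it},V_{it})\nu_{it}, \tag{1.2}
$$

where $V_{it}$ is observed and the $\nu_{it}$ are i.i.d. with density $f$, mean 0 and variance 1, independently of the covariates and effects. Hu et al. [13] treat $\sigma=\sigma(V_{it})$ and remark that their results extend to dependence on the mean.

Without fixed effects, weights computed from fitted means do work [6]. In (1.1), the mean cannot be estimated consistently, and a weight computed from its estimate depends on the error that it multiplies. Carroll and Wang [7] and Wang et al. [20] accordingly treat estimation of $\sigma$ from replicates as a measurement error problem. For known $\sigma$ and $f$, functional differencing [3,5] expresses the moment conditions free of fixed effects through an infinite-dimensional projection; see also [4]. To our knowledge, neither this projection nor the best attainable precision for $\beta$ has been determined for (1.1)–(1.2) with a general $\sigma$.

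One might expect knowledge of $\sigma$ and $f$ to be very useful, because each subject then has $T$ observations and only one unknown. Indeed, when $\sigma$ is constant, every centered function of the differenced residuals is a valid moment function. We show that this case is exceptional. Under the assumptions of Sections 2 and 3, and for a generic pair $(\sigma,f)$ in the sense of Baire category, all the information about $\beta$ is contained in the products

$$
(\text{residual}_s-\text{residual}_t)\times(\text{a function of the covariates and the other }T-2\text{ residuals}). \tag{1.3}
$$

These products remain valid when every observation has its own unknown error distribution. Thus, generically, exact knowledge of the variance function and the error density adds nothing to conditional independence and centering. We deduce the local minimax bound at every $(\sigma,f)$ in our class and construct an estimator that attains it.

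Several ingredients have precedents. With a linear weight, (1.3) is a moment function of Ahn and Schmidt [1]. Leaving observations out to preserve unbiasedness is familiar [14], and Hoeffding [12] characterized unbiased estimators of zero under moment constraints. Using a growing set of moments follows Newey [15]. Closed spans of likelihoods, and the use of analyticity to pass from local to global orthogonality, appear in [5]. Ritov and Bickel [17] showed that pointwise information bounds need not be attainable. Our main contribution is the proof that (1.3) exhausts the information in a model with a single incidental parameter per subject.

Section 2 introduces the moment functions, and Section 3 gives the efficiency bound. The estimator is constructed in Section 4 and compared with weighted least squares in Section 5. Section 6 concludes, and proofs are collected in the Appendix.

## 2. Leave-two-out moment functions

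We drop the subject index. Let $Z=(X_t,U_t,V_t)_{t\le T}$, let $X$ be the $T\times p$ regressor matrix, and write $h(U)=(h(U_1),\dots,h(U_T))^\top$. Put

$$
x_t=X_t^\top\beta+g(U_t),\qquad e_t=Y_t-x_t=\mu+\varepsilon_t,\qquad M=\mathbf I_T-T^{-1}\mathbf 1\mathbf 1^\top .
$$

Let $L_0^2$ be the set of $h\in L^2[0,1]$ with $\int h=0$. Matrix inequalities refer to the positive definite order.

**Assumption 1.** The subjects are i.i.d., and $T\ge2$ is fixed. The matrix $X$ is bounded, $U_t,V_t\in[0,1]$, and each $U_t$ has a bounded density. The function $g\in C^2[0,1]$ satisfies $\int g=0$ and $|g''|\le C_0$. For some $c_0>0$,

$$
\mathrm E|M\{Xa-h(U)\}|^2\ge c_0\Big(|a|^2+\int h^2\Big),\qquad a\in\mathbb R^p,\ h\in L_0^2 .
$$

The last condition identifies $(\beta,g)$. It holds, for example, if the $(X_t,U_t)$ are i.i.d. over $t$, the density of $U_t$ is also bounded away from zero, and $\mathrm E\,\mathrm{var}(X_t\mid U_t)>0$. The law of $Z$ is held fixed throughout.

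The next assumption is much weaker than (1.2).

**Assumption 2.** There is a latent variable $\Lambda$ such that, given the $\sigma$-field $\mathcal F$ generated by $(Z,\mu,\Lambda)$, the errors $\varepsilon_1,\dots,\varepsilon_T$ are independent, with means 0, variances $v_t\ge c_0$ and fourth moments at most $C_0$.

Let $e_{-st}$ be $e$ without its $s$th and $t$th entries, and let $\delta_t$ be the $t$th unit vector. For bounded measurable weights $w_{st}=w_{st}(e_{-st},Z)$, define

$$
\psi=\sum_{s<t}(e_s-e_t)w_{st},\qquad \dot\psi=\sum_{s<t}(\delta_s-\delta_t)w_{st}. \tag{2.1}
$$

Denote the set of these $\psi$ by $\mathcal M_0$ and its closure in $L^2$ by $\mathcal M$. Conditional independence gives

$$
\mathrm E(\psi\mid\mathcal F)=0,\qquad \mathrm E(\psi\,\varepsilon_t/v_t\mid\mathcal F)=\mathrm E(\dot\psi_t\mid\mathcal F). \tag{2.2}
$$

Let $S_t$ be the orthogonal projection of $\varepsilon_t/v_t$ on $\mathcal M$, and set

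$$
S=(S_1,\dots,S_T)^\top,\qquad \Omega=\Omega(Z)=\mathrm E(SS^\top\mid Z).
$$

The space $\mathcal M$ is closed under multiplication by bounded functions of $Z$. Hence, for $\psi\in\mathcal M_0$ and bounded $d=d(Z)\in\mathbb R^T$,

$$
\mathrm E(S\psi\mid Z)=\mathrm E(\dot\psi\mid Z),\qquad 
\mathrm E(d^\top\Omega d)=\sup_{\psi\in\mathcal M_0}\mathrm E(2d^\top\dot\psi-\psi^2). \tag{2.3}
$$

To interpret $\Omega$, define the weighted least squares matrix $W(v)$ by

$$
d^\top W(v)d=\min_{c\in\mathbb R}\sum_t(d_t-c)^2/v_t ,
$$

and let $\bar v=\mathrm E(v\mid Z)$. Since $\mathbf 1^\top\dot\psi=0$, (2.2) shows that $S$ is also the projection of the infeasible score $W(v)e$. Moreover, the entries of $W(\bar v)e$ lie in $\mathcal M_0$. It follows that

$$
\begin{aligned}
\Omega-W(\bar v)&=\mathrm{var}\{S-W(\bar v)e\mid Z\}\ge0,\\
\mathrm E\{W(v)\mid Z\}-\Omega&=\mathrm{var}\{W(v)e-S\mid Z\}\ge0 .
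\end{aligned}\tag{2.4}
$$

In particular, $\Omega$ lies between two positive multiples of $M$. For any matrix function $B(Z)$ with this property, define $\mathcal I[B]$ by

$$
a^\top\mathcal I[B]a=\min_{h\in L_0^2}\mathrm E\big[\{Xa-h(U)\}^\top B\{Xa-h(U)\}\big].
$$

By Assumption 1, the minimum is attained and $\mathcal I[B]>0$. We call $\mathcal I_*=\mathcal I[\Omega]$ the *leave-two-out information*.

## 3. Efficiency bound under mean-dependent error variance

We now return to (1.2). Let $G_z$ be the law of $\mu$ given $Z=z$.

**Assumption 3.** The effect $\mu$ is bounded. For almost every $z$, the support of $G_z$ contains an open interval and $x_1,\dots,x_T$ are distinct.

Fix $\bar m$ with $|m_t|\le\bar m-1$. Let $\mathfrak S$ be the set of positive $C^\infty$ functions on $[-\bar m,\bar m]\times[0,1]$, with the topology of uniform convergence of all derivatives. For $k\ge2$, put

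$$
\|\varphi\|_k^2=\int(1+y^2)^k\{\varphi(y)^2+\varphi'(y)^2\}\,dy .
$$

Let $\mathfrak F_k$ be the set of densities with mean 0, variance 1 and $\|\sqrt f\|_k<\infty$, metrized by $\|\sqrt{f_1}-\sqrt{f_2}\|_k$. Give $\mathfrak F=\bigcap_k\mathfrak F_k$ the topology generated by all these metrics. It contains the standardized normal, logistic and Laplace densities. The space $\Theta=\mathfrak S\times\mathfrak F$ is completely metrizable, and each of its points satisfies Assumption 2 for suitable constants.

Fix $(\beta,g,G)$, and let $\mathcal I(\sigma,f)$ be the semiparametric information for $\beta$ **when $\sigma$ and $f$ are known**. That is, $a^\top\mathcal I(\sigma,f)a$ is the infimum of the Fisher informations at $\tau=0$ of the paths

$$
\beta+\tau a,\qquad g-\tau h,\qquad \{1+\tau b(\mu,z)\}\,dG_z(\mu), \tag{3.1}
$$

where $h\in L_0^2$ is smooth, $b$ is bounded and $\mathrm E(b\mid Z)=0$. Our main result is the following.

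**Theorem 1.** *Under model (1.1)–(1.2) and Assumptions 1 and 3,*

(i) *$\mathcal I(\sigma,f)\ge\mathcal I_*(\sigma,f)$ everywhere on $\Theta$;*

(ii) *for every $(\sigma_0,f_0)\in\Theta$ and $\epsilon>0$, every neighborhood of $(\sigma_0,f_0)$ contains a nonempty open set on which $\mathcal I(\sigma,f)<\mathcal I_*(\sigma_0,f_0)+\epsilon\mathbf I_p$;*

(iii) *$\mathcal I(\sigma,f)=\mathcal I_*(\sigma,f)$ on a dense $G_\delta$ subset of $\Theta$.*

The proof has two parts. First, as $\mu$ varies, the location and the $T$ scales trace a curve in $\mathbb R^{T+1}$. After a small smooth perturbation of $\sigma$, the likelihoods along this curve approximately span those with arbitrary location and scales. Second, for suitable $f$, the likelihoods with arbitrary location and scales have only the functions (2.1), and their limits, as annihilators.

Part (ii) gives a bound at every point. For small $\delta>0$, let $\mathcal B_\delta$ consist of the parameters for which $|\beta-\beta_0|$, $\|g-g_0\|_{C^2}$, $\sup|dG/dG_0-1|$ and the distance from $(\sigma,f)$ to $(\sigma_0,f_0)$ are all less than $\delta$. Let $L\ge0$ be a bounded continuous symmetric loss with convex sublevel sets, and put

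$$
\mathcal R_*=\int L\,d\mathcal N(0,\mathcal I_*^{-1}),
$$

where $\mathcal I_*$ is evaluated at the center of $\mathcal B_\delta$.

**Theorem 2** (*Local Minimax Bound*). *Suppose that the center satisfies (1.1)–(1.2) and Assumptions 1 and 3, with $(\sigma_0,f_0)\in\Theta$. For every small $\delta>0$ and every sequence of estimators $\check\beta_n$,*

$$
\liminf_{n\to\infty}\ \sup_{\mathcal B_\delta}\ \mathrm E\,L\{\sqrt n(\check\beta_n-\beta)\}\ge\mathcal R_* .
$$

*This holds even if $\check\beta_n$ is allowed to depend on the true $(\sigma,f)$.*

**Remark 1.** The inequality in Theorem 1(i) can be strict. Let $T=2$, let $\sigma$ be constant, and let $f$ be nonnormal. The Fisher information for location of $\varepsilon_1-\varepsilon_2$ then exceeds the reciprocal of its variance, so $\mathcal I>\mathcal I_*$. By Theorem 2, this gain cannot be realized uniformly on any neighborhood in $\Theta$.

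The next theorem shows that centering at the mean is essential.

**Theorem 3.** *Fix $c\ne0$, and require the densities in $\mathfrak F$ to have mean $c$ instead of 0. Under Assumptions 1 and 3, for each $T\ge2$, $\mathcal I(\sigma,f)=0$ on a dense $G_\delta$ subset of $\Theta$.*

This is a counterpart, for continuous responses, of Chamberlain's zero-information theorem for binary panels [9].

## 4. Leave-two-out weighted estimation

We correct an unweighted pilot estimator with a growing number of the functions (2.1). Write $\mathbb P_n$ for the average over subjects, and take $K=\lceil n^{1/3}\rceil$ and $J=\lceil\ln n\rceil$.

Let $\zeta=(\zeta_1,\dots,\zeta_K)^\top$ be an orthonormal basis of the continuous piecewise linear functions in $L_0^2$ on $K$ equal cells. Let $\mathbf R$ be the matrix with rows $(X_t^\top,\zeta(U_t)^\top)$, and let $F=(\mathbf I_p,0)^\top$ have $p+K$ rows. The pilot quantities are

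$$
\hat Q=\mathbb P_n\mathbf R^\top M\mathbf R,\qquad \hat\gamma=\hat Q^{-1}\mathbb P_n\mathbf R^\top MY,\qquad \hat\beta_n=F^\top\hat\gamma,\qquad \hat e=Y-\mathbf R\hat\gamma .
$$

The residual $\hat e$ retains the individual effect.

Enumerate as $\psi_1,\psi_2,\dots$ the functions

$$
(e_s-e_t)\frac{\cos\{\xi^\top(e_{-st},Z)\}}{1+|\xi|^2},\qquad 
(e_s-e_t)\frac{\sin\{\xi^\top(e_{-st},Z)\}}{1+|\xi|^2},
$$

where $s<t$ and $\xi$ has rational entries. By uniqueness of Fourier transforms, their span is dense in $\mathcal M$. Put $\Psi=(\psi_1,\dots,\psi_J)^\top$, let $\dot\Psi$ be the $T\times J$ matrix of the corresponding vectors in (2.1), and define

$$
\hat D=\mathbb P_n\mathbf R^\top\dot\Psi(\hat e,Z),\qquad 
\hat\phi=F^\top\hat Q^{-1}\mathbf R^\top M\hat e,\qquad 
\hat\rho=\Psi(\hat e,Z)-\hat D^\top\hat Q^{-1}\mathbf R^\top M\hat e .
$$

With the ridge coefficient $\hat\Gamma=\mathbb P_n(\hat\phi\hat\rho^\top)\{\mathbb P_n(\hat\rho\hat\rho^\top)+J^{-1}\mathbf I_J\}^{-1}$, the estimator and its covariance estimator are

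$$
\tilde\beta_n=\hat\beta_n-\hat\Gamma\,\mathbb P_n\Psi(\hat e,Z),\qquad 
\hat\Sigma=\mathbb P_n(\hat\phi-\hat\Gamma\hat\rho)(\hat\phi-\hat\Gamma\hat\rho)^\top .
$$

Let $\mathcal P$ be the class of laws satisfying (1.1) and Assumptions 1 and 2 with fixed constants.

**Theorem 4** (*Asymptotic Normality and Efficiency*). *Let $P_0,P_1,\ldots\in\mathcal P$, and let the $n$th sample come from $P_n$, with slope $\beta_n$. Then*

(i) *$\sqrt n\,\hat\Sigma^{-1/2}(\tilde\beta_n-\beta_n)\rightsquigarrow\mathcal N(0,\mathbf I_p)$;*

(ii) *if the law of $(e,Z)$ under $P_n$ converges in total variation to that under $P_0$, then $\hat\Sigma\le\mathcal I_*^{-1}(P_0)+o_p(1)\mathbf I_p$;*

(iii) *if $P_n=P_0$ for all $n$, then $\hat\Sigma\to_p\mathcal I_*^{-1}(P_0)$.*

*Consequently, in the setting of Theorem 2,*

$$
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\mathcal B_\delta}\ \mathrm E\,L\{\sqrt n(\tilde\beta_n-\beta)\}=\mathcal R_* .
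$$

Thus one estimator is locally minimax under (1.2) and gives uniformly valid asymptotic confidence sets over the much larger class $\mathcal P$.

## 5. Efficiency comparisons

There are two natural benchmarks:

$$
\mathcal I_{\rm cov}=\mathcal I[W(\bar v)],\qquad \mathcal I_{\rm or}=\mathcal I[\mathrm E\{W(v)\mid Z\}].
$$

The first corresponds to the best weights based on covariates, and the second to oracle weighting by the true variances. By (2.4), $\mathcal I_{\rm cov}\le\mathcal I_*\le\mathcal I_{\rm or}$.

**Theorem 5.** *Under model (1.1)–(1.2) and Assumptions 1 and 3, with $(\sigma,f)\in\Theta$,*

(i) *if $T=2$, then $\mathcal I_*=\mathcal I_{\rm cov}$;*

(ii) *if $T\ge3$ and $\sigma$ is strictly increasing in the mean, then $\mathcal I_*>\mathcal I_{\rm cov}$;*

(iii) *if $f>0$ and $\sigma$ is strictly increasing in the mean, then $\mathcal I_*<\mathcal I_{\rm or}$;*

(iv) *$\mathcal I_*\ge(1-C/T)\,\mathcal I_{\rm or}$, where $C$ depends only on $\sigma$.*

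**Remark 2.** If $\sigma$ depends only on $V$, as in [13], the three matrices coincide. Oracle weighted least squares then gives the local minimax bound for every $f\in\mathfrak F$. Under the conditions of (iii), no estimator reaches the oracle precision locally uniformly. In this sense the oracle property does not extend to mean-dependent noise.

## 6. Concluding remarks

We have determined how far mean-dependent heteroscedasticity can improve estimation of the slope in a short panel. In the local minimax sense, the responses can help to weight a comparison of two periods only through the other periods.

The lower bound allows both $\sigma$ and $f$ to vary. It does not cover a model that imposes exact normality, symmetry, or a parametric variance function, and it excludes tied period means. The results are asymptotic, and we have not studied finite-sample performance. At moderate $n$, a slightly biased weighted estimator may have smaller risk.

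## Appendix. Proofs of main results

For a scale $\varsigma>0$, write $f_\varsigma(y)=\varsigma^{-1}f(y/\varsigma)$. For a vector of scales, put

$$
\kappa(\mu,\varsigma)(e)=\prod_{t}f_{\varsigma_t}(e_t-\mu).
$$

Let $\sigma_t$ and $\dot\sigma_t$ be the values of $\sigma$ and $\partial\sigma/\partial m$ at $(m_t,V_t)$. The score for $m_t$ when $\mu$ is observed is

$$
\lambda_t=-\sigma_t^{-1}\big[(f'/f)(\nu_t)+\dot\sigma_t\{1+\nu_t(f'/f)(\nu_t)\}\big].
$$

For $f\in\mathfrak F_k$, the path (3.1) for $(Y,Z,\mu)$ is differentiable in quadratic mean. This property passes to the law of a statistic, whose score is the conditional expectation of the original score [19, Section 25.5.2]. The observed score is therefore

$$
\mathrm E(d^\top\lambda+b\mid e,Z),\qquad d=Xa-h(U). \tag{A.1}
$$

Define a $T\times T$ matrix $\Upsilon(z)$ by

$$
d^\top\Upsilon(z)d=\inf_{b\ \rm bounded}\mathrm E\big[\{\mathrm E(d^\top\lambda+b(\mu)\mid e,Z)\}^2\mid Z=z\big].
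$$

We begin with five lemmas.

**Lemma A.1.** (i) *Each $a^\top\mathcal Ia$ is locally bounded and upper semicontinuous on $\mathfrak S\times\mathfrak F_k$. Hence $\{\mathcal I<B\}$ is open for every symmetric matrix $B$.*

(ii) *For smooth $h\in L_0^2$ and $d=Xa-h(U)$, we have $a^\top\mathcal Ia\le\mathrm E(d^\top\Upsilon d)$.*

**Proof.** (i) Fix $(a,h,b)$. Put $A_0=\kappa(\mu,(\sigma_t)_t)^{1/2}$ and $A_1=(d^\top\lambda+b)A_0$. Both depend continuously on $(\sigma,f)$ in $L^2(de\,dG_z\,dP_Z)$. With inner products in $L^2(G_z)$, the Fisher information of the path is

$$
\iint\frac{\langle A_1,A_0\rangle^2}{\langle A_0,A_0\rangle}\,de\,dP_Z ,
$$

where $0/0=0$. The integrand is at most $\langle A_1,A_1\rangle$, and $A_1$ vanishes where $A_0$ does. Passing to almost everywhere convergent subsequences and using generalized dominated convergence shows that the integral is continuous. Its infimum over $(h,b)$ is thus upper semicontinuous and locally bounded. Openness follows by compactness of the unit sphere.

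(ii) Polynomials with rational coefficients are dense in every $L^2(G_z)$. Enumerate them, and for each $z$ take the best $b$ among the first $l$. This choice is bounded and measurable. Subtracting $\mathrm E(b\mid Z)$ cannot increase the second moment of (A.1). Now let $l\to\infty$. □

Fix $k\ge2$ and put $r=k+1$. Call a density $f\in\mathfrak F_k$ *admissible* if it is a rational function and

- $f(y)(1+y^2)^r$ is bounded above and away from zero on $\mathbb R$;
- $\int y^jf\ne0$ for $2\le j<r$;
- $f$ has a simple pole $z_0$ with argument $\theta\in(0,\pi/2)$, and all its other poles in the upper half-plane have arguments in $(\theta,\pi-\theta)$.

For such $f$, the function $(1+|y|)f'(y)/f(y)$ is bounded. Small changes of location and scale therefore multiply $f$ by a factor uniformly close to 1.

**Lemma A.2.** *For $f_0\in\mathfrak F$ and $\eta>0$, there is an admissible $f$ with $\|\sqrt f-\sqrt{f_0}\|_k<\eta$ and $f\ge(1-\eta)f_0$.*

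**Proof.** Under $y=\tan(u/2)$, the function $\varphi_0(u)=(1+y^2)^{r/2}\sqrt{f_0(y)}$ belongs to the Sobolev space $H^1$ of the circle. Convergence in that space implies uniform convergence. So there are trigonometric polynomials $\varphi>\varphi_0$ arbitrarily close to $\varphi_0$ in $H^1$.

The function $f_1=(1+y^2)^{-r}\varphi^2$ exceeds $f_0$ and has the required tails. Also, $\|\sqrt{f_1}-\sqrt{f_0}\|_k\le C\|\varphi-\varphi_0\|_{H^1}$. It is rational with poles only at $\pm\mathrm i$, so we may write

$$
f_1(y)=\frac{P(y)}{(1+y^2)^l\{(y-1)^2+1\}},\qquad \deg P=2l+2-2r\ge r .
$$

On numerators of at most this degree, the moments of orders $0,\dots,r-1$ are linearly independent functionals. Indeed, a polynomial annihilating all numerators would annihilate itself.

We can therefore perturb $P$ arbitrarily little so that $P(1+\mathrm i)\ne0$ and the standardized moments of orders $3,\dots,r-1$ are nonzero. Finally, restore mass 1, mean 0 and variance 1 by a normalization and an affine map close to the identity. These operations change $\sqrt{f_1}$ little in $\|\cdot\|_k$ and multiply $f_1$ by a factor uniformly close to 1. The resulting upper poles are a simple pole near $1+\mathrm i$ and a pole near $\mathrm i$. □

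In the next three lemmas $f$ is admissible. Let

$$
\mathcal H=L^2\{\mathbb R,(1+y^2)^rdy\},\qquad \mathbb H=\mathcal H^{\otimes T}.
$$

The map $(\mu,\varsigma)\mapsto\kappa(\mu,\varsigma)$ is real analytic from $\mathbb R\times(0,\infty)^T$ to $\mathbb H$, because nearby complex parameters leave the poles off the real line and preserve the tail bound. Let $\mathcal K$ be the closed span of its range. Let $\mathcal L_\mu\subset\mathcal H$ be the closed span of $\{f_\varsigma(\cdot-\mu):\varsigma>0\}$, so that $\mathcal L_\mu^{\otimes T}\subset\mathcal K$.

**Lemma A.3.** *For $\chi\in C_c^\infty(\mathbb R)$ and $N\ge1$, $\operatorname{dist}(\chi^{(N)},\mathcal L_{-R})=O(R^{r-N})$ as $R\to\infty$.*

**Proof.** The map $\varsigma\mapsto f_\varsigma$ is holomorphic into the complexification of $\mathcal H$ on $|\arg\varsigma|<\theta$. By the identity theorem, the real and imaginary parts of its values lie in $\mathcal L_0$.

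Let $c$ be the residue of $f$ at $z_0$. Take $\varsigma=\exp(\mathrm i\eta)/z_0$ with small $\eta>0$. Then $f_\varsigma$ has residue $c$ at $\exp(\mathrm i\eta)$, and $\mathcal L_0$ contains

$$
k_\eta(y)=\frac1\pi\operatorname{Im}\frac{f_\varsigma(y)}{c}
=\frac1\pi\,\frac{\sin\eta}{(y-\cos\eta)^2+\sin^2\eta}+\varrho_\eta(y).
$$

As $\eta\downarrow0$, the first term is an approximate identity at 1. By the condition on arguments, all other poles of $f_\varsigma$ stay away from the real line. Hence $\varrho_\eta$ converges locally uniformly to a rational function $\varrho$ without real poles. For large $|y|$, we have $|k_\eta(y)|\le C|y|^{-2r}$ uniformly in $\eta$, so $\varrho$ satisfies the same bound.

Let $q\in C_c^\infty(0,\infty)$. Since $\mathcal L_0$ is invariant under dilations, it contains $\int q(b)k_\eta(y/b)\,db/b$. These functions are bounded by $C(1+y^2)^{-r}$ and converge pointwise. Dominated convergence gives

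$$
q(y)+\int q(b)\,b^{-1}\varrho(y/b)\,db\ \in\mathcal L_0 .
$$

Take $q=\chi^{(N)}(\cdot-R)$, integrate by parts $N$ times, and translate by $-R$. We obtain

$$
\chi^{(N)}(y)+\int\chi(b-R)\,b^{-N-1}\varrho_N\{(y+R)/b\}\,db\ \in\mathcal L_{-R},
$$

where $\varrho_N$ is rational and bounded by $C(1+y^2)^{-r}$. For $b=R+O(1)$, the function $\varrho_N\{(\cdot+R)/b\}$ has norm $O(R^{r+1/2})$. This proves the claim. □

**Lemma A.4.** *The space $\mathcal K$ equals*

$$
\mathcal Z=\Big\{q\in\mathbb H:\ \iint(e_s-e_t)\,q(e)\,de_s\,de_t=0\ \text{ a.e., for all }s<t\Big\}.
$$

**Proof.** The moments of orders less than $r$ are continuous functionals on $\mathcal H$. Thus $\mathcal Z$ is closed, and $\mathcal K\subset\mathcal Z$ because $f$ has mean zero. We prove the converse in three steps.

*Step 1: decomposition.* Let $\mathcal H_0$ be the common kernel of these $r$ functionals, and write $\mathcal H=\mathcal H_0\oplus\mathcal Q$. For $N\ge r$, the functions $\chi^{(N)}$ are dense in $\mathcal H_0$. Indeed, their annihilator in the dual weighted space consists of polynomials, and integrability forces the degree to be less than $r$.

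The space $\mathbb H$ is the orthogonal sum of $\mathcal Q^{\otimes A}\otimes\mathcal H_0^{\otimes A^c}$ over $A\subset\{1,\dots,T\}$. Integration against $e_s-e_t$ kills each summand with $\{s,t\}\not\subset A$. It sends the other summands to mutually orthogonal spaces. Therefore

$$
\mathcal Z=\bigoplus_A\mathcal Z_A\otimes\mathcal H_0^{\otimes A^c},
$$

where $\mathcal Z_A\subset\mathcal Q^{\otimes A}$ is defined by the constraints with $s,t\in A$.

*Step 2: the finite-dimensional part.* Let $\kappa_A$ be the product defining $\kappa$, restricted to $t\in A$, and let $\Pi$ project onto $\mathcal Q^{\otimes A}$. We show that the vectors $\Pi\kappa_A(\mu,\varsigma)$, which lie in $\mathcal Z_A$, span it.

Identify $q\in\mathcal Q^{\otimes A}$ with the polynomial

$$
\sum_{\alpha\in\{0,\dots,r-1\}^A}\frac{\xi^\alpha}{\alpha!}\int q(e)\prod_{t\in A}e_t^{\alpha_t}\,de ,
$$

and compute modulo the powers $\xi_t^r$. Membership in $\mathcal Z_A$ means that a coefficient is unchanged when an exponent 0 and an exponent 1 are interchanged. Thus $\mathcal Z_A$ is spanned by the polynomials $\xi^\alpha E_l$. Here $\alpha$ has no entry equal to 1, and $E_l$ is the $l$th elementary symmetric polynomial in $\{\xi_t:\alpha_t=0\}$.

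The vector $\Pi\kappa_A(\mu,\varsigma)$ corresponds to

$$
\exp\Big(\mu\sum_{t\in A}\xi_t\Big)\prod_{t\in A}\ \sum_{j<r}\frac{(\varsigma_t\xi_t)^j}{j!}\int y^jf .
$$

After truncation this is a polynomial in $(\mu,\varsigma)$, and its values span the same space as its coefficients. By admissibility, the coefficients include a nonzero multiple of $\xi^\alpha(\sum_t\xi_t)^l$ for every $l$ and every $\alpha$ without an entry 1.

The difference $\xi^\alpha(\sum_t\xi_t)^l-l!\,\xi^\alpha E_l$ lies in $\mathcal Z_A$, and each of its monomials has fewer than $l$ exponents equal to 1. Induction on $l$ proves the claim.

*Step 3: moving the location away.* We prove $\mathcal Z_A\otimes\mathcal H_0^{\otimes A^c}\subset\mathcal K$ by induction on $|A|$, with $\mathcal Z_\emptyset=\mathbb R$. Fix $N>r(T+1)$. By Step 1, it suffices to treat $q\otimes\chi$ with $q\in\mathcal Z_A$ and $\chi=\bigotimes_{t\notin A}\chi_t^{(N)}$.

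Apply Step 2, followed by Lagrange interpolation in $\mu$ at finitely many nodes $-R,-2R,\dots$. This gives

$$
q=\Pi q_R,\qquad q_R=\sum_jc_j(R)\,\kappa_A(-l_jR,\varsigma^{(j)}).
$$

The number of terms, the integers $l_j\ge1$ and the scales do not depend on $R$, and $c_j(R)=O(1)$. Each $\kappa_A$ in this sum has norm $O(R^{rT})$. Applying Lemma A.3 to the factors of $\chi$ at each location $-l_jR$, we get

$$
\operatorname{dist}(q_R\otimes\chi,\mathcal K)=O(R^{rT+r-N})\to0 .
$$

The vector $(q_R-q)\otimes\chi$ lies in $\mathcal Z$, and its components are indexed by proper subsets of $A$. It lies in $\mathcal K$ by induction, and is zero if $A=\emptyset$. Hence $q\otimes\chi\in\mathcal K$. □

Let $H(u)=\exp(-1/\sin^2u)$, with value 0 on $\pi\mathbb Z$. For a polynomial $\sigma\in\mathfrak S$, set

$$
\sigma^\omega(m,V)=\sigma(m,V)+\omega^{-r}H(\omega m).
$$

Then $\sigma^\omega\in\mathfrak S$, and $\sigma^\omega\to\sigma$ in $C^k$ as $\omega\to\infty$. For fixed $z$, write $\kappa^\omega(\mu)=\kappa\big(\mu,(\sigma^\omega(\mu+x_t,V_t))_t\big)$. Let $\mathcal T_z^\omega$ be the closure in $\mathbb H$ of the vectors $\int b\,\kappa^\omega\,dG_z$ with bounded $b$. By continuity, it contains $\kappa^\omega(\mu)$ for every $\mu$ in the support of $G_z$.

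**Lemma A.5.** *Let $z$ satisfy Assumption 3, let $q\in\mathcal K$, and let $\delta>0$. Then $\operatorname{dist}(q,\mathcal T_z^\omega)\to0$ as $\omega\to\infty$ in*

$$
O_{z,\delta}=\{\omega:\operatorname{dist}(\omega(x_s-x_t),\pi\mathbb Z)\ge\delta\ \text{ for all }s\ne t\}.
$$

**Proof.** Choose $\mu_0$ in the interior of the support, and define

$$
\Phi(u,\xi)=\kappa\big(\mu_0+u,\ (\sigma(\mu_0+u+x_t,V_t)+\xi_t)_t\big).
$$

This map is analytic near $0\in\mathbb R^{T+1}$, and the arguments of $\kappa$ fill an open set. By the identity theorem, its Taylor coefficients $\Phi_\alpha$ span a dense subspace of $\mathcal K$. It suffices to approximate each of them.

Put $\vartheta_t=\omega(\mu_0+x_t)$ and

$$
[\alpha]=\alpha_0+r\sum_{t=1}^T\alpha_t,\qquad p_\alpha(u)=u^{\alpha_0}\prod_{t=1}^TH(u+\vartheta_t)^{\alpha_t}.
$$

For any fixed $l$, uniformly in $u\in[0,1]$,

$$
\kappa^\omega(\mu_0+u/\omega)=\sum_{[\alpha]\le l}\omega^{-[\alpha]}p_\alpha(u)\Phi_\alpha+O(\omega^{-l-1}). \tag{A.2}
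$$

For large $\omega$, the left side lies in $\mathcal T_z^\omega$.

We claim that the $p_\alpha$ are linearly independent on $[0,1]$ whenever the $\vartheta_t$ are distinct modulo $\pi$. They extend holomorphically to the complex plane minus a discrete set, so any linear relation extends there too. Write it as $\sum_jH(u+\vartheta_T)^jB_j(u)=0$, where $B_j$ is a polynomial in $u$ and the other $T-1$ factors. Each $B_j$ is analytic at $-\vartheta_T$. Along the real line, $H(u+\vartheta_T)$ vanishes there to infinite order. The first nonzero $B_j$ would then also vanish to infinite order, which is impossible. Induction on $T$ proves the claim.

The Gram matrix of $\{p_\alpha:[\alpha]\le l\}$ in $L^2[0,1]$ is continuous in $\vartheta$. By compactness, its inverse is bounded over phases separated by $\delta$ modulo $\pi$. So this family has uniformly bounded dual functions.

Given $\alpha$, take $l=[\alpha]$, integrate (A.2) against the function dual to $p_\alpha$, and multiply by $\omega^l$. The result is an element of $\mathcal T_z^\omega$ equal to $\Phi_\alpha+O(1/\omega)$. □

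**Proof of Theorem 1.** (i) Integration by parts gives $\mathrm E(\lambda_t\mid Z,\mu)=0$ and $\mathrm E(\lambda_t\varepsilon_t\mid Z,\mu)=1$. As in (2.2), it follows that

$$
\mathrm E(\lambda\psi\mid Z)=\mathrm E(\dot\psi\mid Z)=\mathrm E(S\psi\mid Z),\qquad\psi\in\mathcal M_0. \tag{A.3}
$$

Also $\mathrm E(b\psi)=0$. The projection of the score (A.1) on $\mathcal M$ is thus $d^\top S$. The second moment of the score is at least $\mathrm E(d^\top\Omega d)\ge a^\top\mathcal I_*a$.

(ii) For some $k\ge2$, the given neighborhood contains $\Theta\cap\mathcal U$, where $\mathcal U$ is an open ball around $(\sigma_0,f_0)$ in $\mathfrak S\times\mathfrak F_k$ for the norms $C^k$ and $\|\cdot\|_k$. Put $B=\mathcal I_*(\sigma_0,f_0)+\epsilon\mathbf I_p$, and let $\Omega_0$ be the value of $\Omega$ at $(\sigma_0,f_0)$. Choose smooth $h_1,\dots,h_p\in L_0^2$ such that the bounded matrix $\tilde X=X-(h_1(U),\dots,h_p(U))$ satisfies $\mathrm E(\tilde X^\top\Omega_0\tilde X)<B$.

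*Step 1: passage to an admissible density.* Given a small $\eta>0$, first choose $f$ by Lemma A.2, and then choose a polynomial $\sigma$ close to $\sigma_0$ in $C^k$. We can arrange that $(\sigma,f)\in\mathcal U$ and that $f_{\sigma_t}\ge(1-\eta)(f_0)_{\sigma_{0t}}$ everywhere. Write

$$
f_{\sigma_t}=(1-2\eta)(f_0)_{\sigma_{0t}}+2\eta f_{1t}.
$$

Then $f_{1t}$ is a centered density with $f_{1t}\ge(f_0)_{\sigma_{0t}}/2$. Its variance is at least $\min\sigma_0^2/2$.

Let $\Lambda$ record the mixture component used in each period. With probability $(1-2\eta)^T$, all periods use the first component, and $(e,Z)$ then has its law under $(\sigma_0,f_0)$. For any other value of $\Lambda$, (2.2) gives

$$
\mathrm E(2d^\top\dot\psi-\psi^2\mid\mathcal F)\le\sum_td_t^2/v_t\le C|d|^2,
$$

with $C$ independent of $\eta$. By (2.3), $\mathrm E(d^\top\Omega d)\le\mathrm E(d^\top\Omega_0d)+2CT\eta\,\mathrm E|d|^2$. For small $\eta$ we therefore have

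$$
\mathrm E(\tilde X^\top\Omega\tilde X)<B\quad\text{at }(\sigma,f). \tag{A.4}
$$

*Step 2: perturbation of the scale function.* Keep this pair fixed, and mark quantities at $(\sigma^\omega,f)$ with a superscript $\omega$. Let $p_z$ be the density of $e$ given $Z=z$. For $d\in\mathbb R^T$, put $q_d=p_z\,\mathrm E(d^\top\lambda\mid e,Z=z)$.

Admissibility implies that $p_z\asymp\prod_t(1+e_t^2)^{-r}$ and that the scores $\lambda^\omega$, $\omega\ge1$, are uniformly bounded. Since $\sigma^\omega\to\sigma$ in $C^1$, we have $p_z^\omega/p_z\to1$ uniformly and $q_d^\omega\to q_d$ in $\mathbb H$. By definition,

$$
d^\top\Upsilon^\omega(z)d=\inf_{q\in\mathcal T_z^\omega}\int\frac{(q_d^\omega-q)^2}{p_z^\omega}. \tag{A.5}
$$

Apply (A.3) to the countably many trigonometric weights with rational frequencies. For almost every $z$ and all $d$, this shows that $q_d-p_z\,d^\top S\in\mathcal Z$. By Lemmas A.4 and A.5, this vector can be approximated from $\mathcal T_z^\omega$. Hence (A.5) gives

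$$
\limsup_{\omega\to\infty,\ \omega\in O_{z,\delta}}d^\top\Upsilon^\omega(z)d\le d^\top\Omega(z)d .
$$

Let $\Delta_z(\omega)$ be the positive part of the largest eigenvalue of $\Upsilon^\omega(z)-\Omega(z)$. It is uniformly bounded, and is jointly measurable because the infimum defining $\Upsilon^\omega$ can be taken over a countable set. We have shown that it tends to zero along $O_{z,\delta}$.

Since the $x_t$ are distinct, the complement of $O_{z,\delta}$ has asymptotic proportion at most $T^2\delta$ in $[N,2N]$. As $\delta$ is arbitrary, $N^{-1}\int_N^{2N}\Delta_z(\omega)\,d\omega\to0$ for almost every $z$. Fubini's theorem and bounded convergence give a sequence $\omega\to\infty$ along which $\mathrm E\Delta_Z(\omega)\to0$. By (A.4) and Lemma A.1(ii), some $(\sigma^\omega,f)\in\mathcal U$ has $\mathcal I(\sigma^\omega,f)<B$.

*Step 3: return to $\Theta$.* By Lemma A.1(i), the set $\mathcal U\cap\{\mathcal I<B\}$ is open, and we have shown it is nonempty. Smooth truncation of $\sqrt f$, followed by standardization, shows that $\mathfrak F$ is dense in $\mathfrak F_k$. So this set meets $\Theta$ in a nonempty open set.

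(iii) A real upper semicontinuous function on a completely metrizable space is continuous at every point of a dense $G_\delta$ set. By polarization, the same holds for the matrix $\mathcal I$. At a continuity point, (ii) gives $\mathcal I\le\mathcal I_*$, and (i) gives equality. □

**Proof of Theorem 2.** Choose $(\sigma,f)$ within $\delta$ of $(\sigma_0,f_0)$ as in Theorem 1(ii), and regard it as known. The scores (A.1) form a linear space, and the efficient information is nonsingular by Theorem 1(i).

The local asymptotic minimax theorem [19, Theorem 25.21 and Lemma 25.25] then applies. It states that the supremum, over finite collections of paths, of the lower limit of the maximal risk at $\tau=n^{-1/2}$ is at least $\int L\,d\mathcal N(0,\mathcal I(\sigma,f)^{-1})$. Each finite collection lies in $\mathcal B_\delta$ for large $n$. By Anderson's lemma, this integral is at least $\int L\,d\mathcal N\{0,(\mathcal I_*+\epsilon\mathbf I_p)^{-1}\}$. Let $\epsilon\downarrow0$. □

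**Proof of Theorem 3.** Lemmas A.1, A.3 and A.5 do not use the mean of $f$. In Lemma A.2, standardize to mean $c$. The resulting density has nonzero moments of all orders less than $r$.

Every monomial $\xi^\alpha$ now occurs as a coefficient in Step 2 of Lemma A.4. Step 3 of that lemma, with $\mathcal Q^{\otimes A}$ in place of $\mathcal Z_A$, gives $\mathcal K=\mathbb H$. Thus $q_d$ itself can be approximated in (A.5). Steps 2 and 3 of the proof of Theorem 1(ii) apply with $S$ and $\Omega$ replaced by zero. They show that $\{\mathcal I<\epsilon\mathbf I_p\}$ is open and dense. Intersect these sets over $\epsilon=1,1/2,\dots$. □

**Proof of Theorem 4.** Expectations are under $P_n$ unless stated otherwise. We write $\tilde O$ and $\tilde O_p$ for bounds up to powers of $\ln n$. Let $Q,D,\phi,\rho,\Gamma,\Sigma_n$ be the population versions of $\hat Q,\hat D,\hat\phi,\hat\rho,\hat\Gamma,\hat\Sigma$, computed with $e$ in place of $\hat e$. Note that $Me=M\varepsilon$.

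*Step 1: the pilot.* We have $\|\mathbf R\|^2\le CK$ and $c\mathbf I\le Q\le\mathrm E\mathbf R^\top\mathbf R\le C\mathbf I$. Variance calculations give

$$
\|\hat Q-Q\|=O_p(n^{-1/6}),\qquad \|\mathbb P_n(1+|\varepsilon|^2)\mathbf R^\top\mathbf R\|=O_p(1).
$$

They also show that $\mathbb P_n\mathbf R^\top M\varepsilon$ and $(\hat Q-Q)l$ are $O(n^{-1/3})$ in root mean square, uniformly over nonrandom unit vectors $l$.

Linear interpolation of $g$, followed by centering, gives $\gamma$ with $F^\top\gamma=\beta_n$ and $|Y-\mathbf R\gamma-e|\le CK^{-2}$. Hence $|\hat\gamma-\gamma|=O_p(n^{-1/3})$, and

$$
\max_i|\hat e_i-e_i|=O_p(n^{-1/6}),\qquad \mathbb P_n(1+|\varepsilon|^2)|\hat e-e|^2=O_p(n^{-2/3}). \tag{A.6}
$$

The columns of $F$ and $D$ have bounded norms. Using $\hat Q^{-1}-Q^{-1}=Q^{-1}(Q-\hat Q)\hat Q^{-1}$, we obtain, for $A=F$ or $A=D$,

$$
A^\top(\hat\gamma-\gamma)=A^\top Q^{-1}\mathbb P_n\mathbf R^\top M\varepsilon+\tilde O_p(n^{-2/3}). \tag{A.7}
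$$

*Step 2: linearization.* If $\psi_j=(e_s-e_t)w$, its gradient in $e$ is $(\delta_s-\delta_t)w+(\varepsilon_s-\varepsilon_t)\nabla w$. The second term has conditional mean zero. Thus $\mathbb P_n\mathbf R^\top\nabla\psi_j$ differs from the $j$th column of $D$ by $O(n^{-1/3})$ in root mean square. Between $e$ and $\hat e$, the Hessian is bounded by $C(1+|\varepsilon|+|\hat e-e|)$, uniformly in $j$. Taylor's formula, (A.6) and (A.7) yield

$$
\mathbb P_n\Psi(\hat e,Z)=\mathbb P_n\rho+\tilde O_p(n^{-2/3}).
$$

Since the weights are bounded and Lipschitz, $\hat D-D=\tilde O_p(n^{-1/3})$. Step 1 then gives $\mathbb P_n(|\hat\phi-\phi|^2+|\hat\rho-\rho|^2)=\tilde O_p(n^{-1/3})$.

Each coordinate of $(\phi,\rho)$ has mean zero, second moment at most $C$, and fourth moment at most $CK$. The second-moment matrix of $(\phi,\rho)$ is therefore estimated with error $\tilde O_p(n^{-1/6})$. The ridge inverses have norm at most $J$. Hence $\Gamma=\tilde O(1)$, $\hat\Gamma-\Gamma=\tilde O_p(n^{-1/6})$, and

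$$
\tilde\beta_n-\beta_n=\mathbb P_n(\phi-\Gamma\rho)+\tilde O_p(n^{-2/3}),\qquad \hat\Sigma-\Sigma_n=o_p(1). \tag{A.8}
$$

*Step 3: a lower bound for $\Sigma_n$.* Put $\Xi=\mathbf R^\top S$. By (2.3), $\mathrm E\,\Xi\Psi^\top=D$ and $\mathrm E\,\Xi(\mathbf R^\top M\varepsilon)^\top=Q$. Thus $\mathrm E\,\Xi(\phi-\Gamma\rho)^\top=F$. The Cauchy–Schwarz inequality gives

$$
\Sigma_n\ge F^\top\{\mathrm E(\mathbf R^\top\Omega\mathbf R)\}^{-1}F\ge c\mathbf I_p. \tag{A.9}
$$

Since $n^{-1}\mathrm E|\phi-\Gamma\rho|^4=\tilde O(K/n)\to0$, Lyapunov's theorem and (A.8) prove (i). If $P_n=P_0$, the middle matrix in (A.9) converges to $\mathcal I_*^{-1}$, because the splines approximate every element of $L_0^2$.

*Step 4: an upper bound for $\Sigma_n$.* Under $P_0$, let $X_*$ be $X$ with the minimizing $h(U)$ in the definition of $\mathcal I_*$ subtracted from each column. Put $\phi_*=\mathcal I_*^{-1}X_*^\top S$. Its entries lie in $\mathcal M$, its covariance is $\mathcal I_*^{-1}$, and the normal equations give $\mathrm E_0\,\Xi\phi_*^\top=F$.

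Fix $l\in\mathbb R^p$ and $\eta>0$. Choose a fixed finite combination $u^\top\Psi$ within $\eta$ of $l^\top\phi_*$ in $L^2(P_0)$, padding $u$ with zeros as $J$ grows. Under $P_0$, we have $|Du-Fl|\le C\eta$ uniformly in $K$.

Replacing $P_0$ by $P_n$ changes $Du$ by at most

$$
C\,\|\mathrm E_n(\dot\Psi u\mid Z)-\mathrm E_0(\dot\Psi u\mid Z)\|_{L^2}.
$$

This tends to zero by boundedness and convergence in total variation. The fourth-moment bound also gives $\mathrm E_n(u^\top\Psi)^2\to\mathrm E_0(u^\top\Psi)^2$. Now

$$
l^\top\phi+u^\top\rho=u^\top\Psi+(Fl-Du)^\top Q^{-1}\mathbf R^\top M\varepsilon ,
$$

and the minimizing property of the ridge coefficient implies

$$
l^\top\Sigma_nl\le\mathrm E_n(l^\top\phi+u^\top\rho)^2+|u|^2/J\le\big\{(l^\top\mathcal I_*^{-1}l)^{1/2}+C\eta\big\}^2+o(1).
$$

Letting $\eta\downarrow0$ proves (ii), and Step 3 then gives (iii).

Finally, let $\delta_n\to0$ and $P_n\in\mathcal B_{\delta_n}$. These laws eventually lie in a class $\mathcal P$ with fixed constants, and they satisfy the hypothesis of (ii). Every subsequential limit of $\sqrt n(\tilde\beta_n-\beta_n)$ is therefore centered normal with covariance at most $\mathcal I_*^{-1}$. By Anderson's lemma, its risk is at most $\mathcal R_*$. A diagonal choice of nearly worst laws, together with Theorem 2, proves the last assertion. □

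**Proof of Theorem 5.** (i) For $T=2$, the elements of $\mathcal M$ are multiples of $e_1-e_2$ by functions of $Z$. By (2.3), $S=(1,-1)^\top(e_1-e_2)/(\bar v_1+\bar v_2)=W(\bar v)e$.

For (ii) and (iii), it suffices to show that the relevant difference in (2.4) is almost surely positive on vectors $d$ not proportional to $\mathbf 1$. Strictness for $\mathcal I[\cdot]$ then follows by inserting the minimizer for the larger matrix and using Assumption 1. In the rest of the proof we condition on $Z$.

(ii) Suppose that $d^\top S=u^\top e$, where $u=W(\bar v)d$. For distinct $s,t,l$, apply (2.3), after truncation, to $\psi=(e_s-e_t)(e_l-\mathrm E\mu)$. This gives

$$
0=\mathrm E(\psi\,u^\top e)=u_s\,\mathrm{cov}(v_s,\mu)-u_t\,\mathrm{cov}(v_t,\mu).
$$

All these covariances are positive, and $\sum_tu_t=0$. Hence $u=0$, and $d$ is proportional to $\mathbf 1$.

(iii) Suppose that $d^\top W(v)e=d^\top S$. The right side depends only on $e$, whose density given $\mu$ is everywhere positive. So $W(v)d$ is almost surely constant in $\mu$. But $\min_c\sum_t(d_t-c)^2/v_t$ is strictly decreasing in $\mu$ unless $d$ is proportional to $\mathbf 1$.

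(iv) We may assume $T\ge3$. Extend $\sigma$ to all means by keeping it constant beyond the endpoints. We have

$$
d^\top W(v)e=\sum_{s<t}c_{st}(\mu)(d_s-d_t)(e_s-e_t),\qquad c_{st}=\Big(v_sv_t\sum_lv_l^{-1}\Big)^{-1},
$$

and $c_{st}$ has Lipschitz constant at most $C/T$. Replace $\mu$ in $c_{st}$ by the average $\bar e_{-st}$ of the other residuals. This produces an element of $\mathcal M_0$, with error $\sum_s\varepsilon_sA_s$, where

$$
A_s=\sum_{t\ne s}(d_s-d_t)\{c_{st}(\bar e_{-st})-c_{st}(\mu)\}.
$$

The variable $A_s$ does not involve $\varepsilon_s$. With $b_s=T^{-1}\sum_t|d_s-d_t|$, it satisfies $\mathrm EA_s^2\le Cb_s^2/T$.

Let $A_s^{(l)}$ be $A_s$ with $\varepsilon_l$ set to zero. Then $|A_s-A_s^{(l)}|\le Cb_s|\varepsilon_l|/T$. For $s\ne l$, conditional independence gives

$$
|\mathrm E\,\varepsilon_s\varepsilon_lA_sA_l|=|\mathrm E\,\varepsilon_s\varepsilon_l(A_s-A_s^{(l)})(A_l-A_l^{(s)})|\le Cb_sb_l/T^2 .
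$$

Since $\sum_sb_s^2\le2|Md|^2$, the mean squared error is at most $C|Md|^2/T$. The projection $d^\top S$ does at least as well, so $\mathrm E\{W(v)\mid Z\}-\Omega\le CM/T$. Finally, $W(v)\ge M/\max\sigma^2$, which proves (iv). □
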